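# A Short Proof of the Loss Bound for Fast-Convergent Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning trains a shared model by combining updates from a few devices in each round. Nguyen et al. bounded the expected loss after one round under an arbitrary device selection distribution, and based their FOLB algorithm on this bound. In this paper, we give a proof of the bound that takes a few lines and keeps its constant. The proof deletes first one term and then another from the stopping condition of the local solver. It needs no exact local minimizer, and it applies to every outcome of the sampling and to signed aggregation weights. We then turn to the companion theorem that FOLB attains the near-optimal form of the bound through uniform sampling. We show that this theorem is false as stated, and prove a corrected version with an explicit sampling error.

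**Index Terms.** Federated learning, distributed optimization, inexact proximal methods, device selection.

## I. Introduction

Phones, sensors and other edge devices hold much of the data used in machine learning (ML). Federated learning leaves that data in place: a server repeatedly asks a small set of devices to improve the current model and combines their replies [2]. Because communication is costly, it matters how much one round reduces the loss, and how this depends on the devices chosen.

Nguyen, Sehwag, Hosseinalipour, Brinton, Chiang and Poor [1] address this question with two theorems. Their Theorem 1 bounds the expected loss, for any selection distribution, in terms of inner products between local and global gradients. The rest of their analysis builds on it. Their Theorem 2 asserts that FOLB, which samples uniformly and reweights the updates, matches the bound of a particular non-uniform distribution, called LB-near-optimal.

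In this paper, we give a simpler proof of the first theorem at full strength. The second cannot be proved as stated, because it fails on one-dimensional quadratic losses. We prove a weaker statement in its place and show that some weakening is unavoidable.

### A. Outline and Summary of Contributions

- We prove one deterministic inequality that contains Theorem 1, Proposition 1 and the LB-near-optimal bound of [1], with the same constant (Section III).
- We give a counterexample to Theorem 2 of [1] and a valid guarantee for normalized FOLB weights. We also show that no rule using a small uniform sample of gradients and updates attains the original bound (Section IV).
- We extend the short proof to devices whose solvers have different accuracies (Section V).

### B. Related work

The closest earlier arguments are the proof in [1, Appendix A] and the FedProx analysis of Li et al. [3], from which it takes its model of inexact local solvers. Both bound a local step by passing through the exact minimizer of the local problem. Our proof shares with them the descent inequality and the idea of comparing a local step with a gradient step. What we contribute is a shorter route to the bound.

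The tools are classical. Controlling a proximal step by its residual through monotonicity goes back to Rockafellar [4]. Relative error criteria were developed by Solodov and Svaiter [5], and gradient steps with errors are analyzed in [6]. Nguyen, Poor and Chiang [7] apply the descent inequality to general aggregation weights, obtaining a bound in terms of the updates themselves. Yuan and Li [8] and Dai, Pan and Yan [9] analyze inexact proximal federated methods under other accuracy criteria and without our Assumption 2, and prove different bounds. Our impossibility result uses Le Cam's two-point method [10, Ch. 2]. We know of no earlier correction of [1, Theorem 2].

## II. Preliminaries and Modeling Assumptions

We recall the learning model (Section II-A), the algorithms (Section II-B) and the assumptions (Section II-C) of [1].

### A. System and Learning Model

Device $k\in\{1,\dots,N\}$ has a differentiable loss $F_k$ on a Euclidean space, and the global loss is $f=\frac1N\sum_k F_k$. The results of Sections III and V hold, with the same proofs, when $f$ is any convex combination of the $F_k$.

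### B. Federated Learning Algorithms

In round $t$, the server sends its model $w^t$ to a multiset $S_t$ of $K$ devices. Sums over $S_t$ count multiplicity. For a fixed $\mu>0$, device $k$ returns an approximate minimizer $w_k^{t+1}$ of $F_k(w)+\frac{\mu}{2}\|w-w^t\|^2$. Suppressing $t$, we write

$$
g=\nabla f(w^t),\qquad g_k=\nabla F_k(w^t),\qquad a_k=\langle g,g_k\rangle,\qquad d_k=w_k^{t+1}-w^t .
$$

Every aggregation rule in [1] has the form

$$
w^{t+1}=w^t+\sum_{k\in S_t}\alpha_k d_k . \tag{1}
$$

The algorithm FedNu draws $S_t$ with replacement from a distribution $(P_k^t)$ and takes $\alpha_k=1/K$.

### C. ML Model Assumptions

**Assumption 1 (Lipschitz gradients).** Each $\nabla F_k$ is $L$-Lipschitz.

**Assumption 2 (Bounded dissimilarity).** $\|\nabla F_k(w)\|\le B\|\nabla f(w)\|$ for all $k$ and $w$.

**Assumption 3 (Curvature bounded below).** $\langle\nabla F_k(w+d)-\nabla F_k(w),d\rangle\ge-\sigma\|d\|^2$ for all $k,w,d$, and $\mu':=\mu-\sigma>0$.

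**Assumption 4 (Inexact local solvers).** $\|\nabla F_k(w^t+d_k)+\mu d_k\|\le\gamma\|g_k\|$, where $\gamma\in[0,1]$.

In [1], Assumption 3 is the Hessian condition $\nabla^2F_k\succeq-\sigma I$, which implies ours by integration along a segment. By Assumption 1, $\nabla f$ is $L$-Lipschitz, and integrating it along a segment gives the standard descent inequality

$$
f(w^t+d)\le f(w^t)+\langle g,d\rangle+\frac L2\|d\|^2 . \tag{2}
$$

**Technical approach:** Assumption 4 says that a sum of three vectors is small: the local gradient, its change during the step, and $\mu d_k$. Deleting the first shows that the step is short. Deleting the second then shows that it is nearly a gradient step. Both facts are norm bounds, so they pass unchanged to the aggregate.

## III. FedNu: A Short Proof of the Loss Bound

We first prove the bound for arbitrary weights (Section III-A), and then read off the statements of [1] (Section III-B). The constant of [1] is

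$$
C(\gamma)=B\left(\frac{L(1+\gamma)}{\mu\mu'}+\frac{\gamma}{\mu}+\frac{BL(1+\gamma)^2}{2\mu'^2}\right).
$$

### A. Aggregation with Arbitrary Weights

**Theorem 1.** *Under Assumptions 1–4, for any multiset $S_t$ and any real weights with $\sum_{k\in S_t}|\alpha_k|\le1$, the update (1) satisfies*

$$
f(w^{t+1})\le f(w^t)-\frac1\mu\sum_{k\in S_t}\alpha_ka_k+C(\gamma)\|g\|^2 . \tag{3}
$$

*Proof.* Put $G=B\|g\|$, $R=(1+\gamma)G/\mu'$ and $y_k=\nabla F_k(w^t+d_k)-g_k$. Assumptions 2 and 4 give $\|g_k\|\le G$ and

$$
\|g_k+y_k+\mu d_k\|\le\gamma G . \tag{4}
$$

Deleting $g_k$ from (4) gives $\|y_k+\mu d_k\|\le\mu'R$. By Assumption 3, $\mu'\|d_k\|^2\le\langle y_k+\mu d_k,d_k\rangle\le\mu'R\|d_k\|$. Hence $\|d_k\|\le R$, and so $\|y_k\|\le LR$ by Assumption 1. Deleting $y_k$ from (4) instead, we have

$$
\|d_k\|\le R,\qquad \|g_k+\mu d_k\|\le\gamma G+LR . \tag{5}
$$

Since $\sum|\alpha_k|\le1$, the vectors $d=\sum\alpha_kd_k$ and $\bar g=\sum\alpha_kg_k$ also satisfy (5). So (2) and the Cauchy–Schwarz inequality give

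$$
f(w^{t+1})-f(w^t)\le-\frac1\mu\langle g,\bar g\rangle+\frac{\|g\|}{\mu}(\gamma G+LR)+\frac L2R^2 ,
$$

which is (3). ∎

The proofs of the results in Sections IV and V are in the appendix.

**Comparison to [1]:** The original proof is also elementary, but it has more stages. It introduces the exact local minimizer, estimates its distance to both $w^t$ and $w_k^{t+1}$, and joins the two estimates. It then bounds the length of the average, expands each step into three terms, estimates their inner products with $g$, and averages again. Signed updates require a further proof with a case split. Here the exact minimizer and the case split disappear, both local estimates come from the single inequality (4), and averaging is done once.

**Tightness.** The proof loses nothing in the worst case. Take $\sigma=L<\mu$, $B>1$ and $N\ge2B/(B-1)$. With $x_+=\max(x,0)$, let

$$
F_1(x)=-Bx-\tfrac L2x_+^2,\qquad F_k(x)=\tfrac{N+B}{N-1}\,x+\tfrac L2x_+^2\quad(k\ge2).
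$$

Then $f(x)=x+\frac L2(1-\frac2N)x_+^2$, and Assumptions 1–3 hold in the form given above. At $w^t=0$, the step $d_1=R$ meets Assumption 4 with equality. For $S_t=\{1\}$ and $\alpha_1=1$, the right side of (3) is $R+\frac L2R^2$. It exceeds the left side by $LR^2/N$, which tends to zero as $N\to\infty$.

### B. Non-Uniform Device Selection

Parts (a), (b) and (c) below are Theorem 1, Proposition 1 and the bound in Definition 1 of [1]. One-round expectations are conditional on the past.

**Corollary 1.** *Let Assumptions 1–4 hold, and draw $S_t$ from any distribution $(P_k^t)$.*

*(a) With $\alpha_k=1/K$,*

$$
\mathbb E[f(w^{t+1})]\le f(w^t)-\frac1{K\mu}\mathbb E\Big[\sum_{k\in S_t}a_k\Big]+C(\gamma)\|g\|^2 , \tag{6}
$$

*and after $T$ rounds,*

$$
\begin{aligned}
\mathbb E[f(w^T)]\le f(w^0)&-\frac1{K\mu}\mathbb E\Big[\sum_{t=0}^{T-1}\sum_{k\in S_t}\langle\nabla f(w^t),\nabla F_k(w^t)\rangle\Big]\\
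&+C(\gamma)\,\mathbb E\Big[\sum_{t=0}^{T-1}\|\nabla f(w^t)\|^2\Big].
\end{aligned}
$$

*(b) With $\alpha_k=\operatorname{sign}(a_k)/K$, inequality (6) holds with $|a_k|$ in place of $a_k$.*

*(c) If, in (b), $g\ne0$ and $P_k^t$ is proportional to $|a_k|$, then*

$$
\mathbb E[f(w^{t+1})]\le f(w^t)-\frac M\mu+C(\gamma)\|g\|^2,\qquad M=\frac{\sum_{k=1}^Na_k^2}{\sum_{k=1}^N|a_k|}. \tag{7}
$$

*Proof.* Insert the weights in (3), sum over $t$ for the $T$-round bound, and take expectations. In (c), each draw has $\mathbb E|a_k|=M$. ∎

The last sum in the $T$-round bound is random. It is printed in [1] without the expectation, which we have supplied.

## IV. FOLB: The LB-Near-Optimal Bound under Uniform Sampling

Sampling as in Corollary 1(c) requires all $N$ local gradients. FOLB instead draws two independent multisets $S_1,S_2$ of $K$ devices, uniformly with replacement, and forms $\hat g_i=\frac1K\sum_{k\in S_i}g_k$. It applies (1) on $S_1$ with

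$$
\alpha_k=\frac{\langle g_k,\hat g_1\rangle}{\sum_{j\in S_2}\langle g_j,\hat g_2\rangle}. \tag{8}
$$

Theorem 2 of [1] states that this update satisfies (7). We refute this (Section IV-A), prove a replacement (Section IV-B), and show that changing the rule cannot restore (7) (Section IV-C).

### A. A Counterexample

The weights (8) sum to $\|\hat g_1\|^2/\|\hat g_2\|^2$, a ratio that Assumptions 1–4 do not control.

**Proposition 1.** *Fix any $K\ge1$ and $\mu>0$. There is a family of strongly convex quadratic instances with $N=L=B=2$ and $\sigma=\gamma=0$ on which the right side of (7) is at most $\frac12+8/\mu^2$, while $\mathbb E[f(w^{t+1})]$ under (8) is arbitrarily large.*

The argument in [1] moves an expectation through the random denominator of (8), and replaces the sum of the weights and its square by one. The first identity of its Lemma 1 also fails. For $K=1$, that identity equates $\sum_k\|g_k\|^4$ with $\sum_ka_k^2$, and these differ in our example.

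### B. A Guarantee for Normalized Weights

Let $\hat g$ be either $\hat g_1$ or $\hat g_2$, let $\hat a_k=\langle\hat g,g_k\rangle$, and use

$$
\alpha_k=\frac{\hat a_k}{\sum_{j\in S_1}|\hat a_j|}, \tag{9}
$$

with all weights zero if the denominator vanishes. For $\hat g=\hat g_1$, this is the single-set rule that [1] uses in its experiments. Theorem 1 applies directly to these weights, although they depend on the sample.

**Theorem 2.** *Under Assumptions 1–4, if $g\neq0$, the weights (9) give*

$$
\mathbb E[f(w^{t+1})]\le f(w^t)-\frac M\mu+\left(C(\gamma)+\frac{3B^2}{\mu}\sqrt{\frac{B^2-1}{K}}\right)\|g\|^2 .
$$

Thus normalized FOLB attains (7) up to an error that vanishes when $B=1$ or as $K\to\infty$. We do not claim that the dependence on $B$ is optimal.

Theorem 2 also replaces [1, Proposition 2], which states (7) for the single-set rule with $\frac KN\sum_k|a_k|$ in place of $M$. That statement fails when every $F_k(x)=x^2/2$ and $w^t=1$: for large $K$, it bounds a nonnegative loss by a negative number.

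### C. Limits of Uniform Sampling

**Proposition 2.** *Let $n\ge1$ and let $B\ge10\sqrt n$ be an integer. Suppose that $w^{t+1}$ is any function of $w^t$, the constants $N,L,B,\sigma,\gamma,\mu$, and the pairs $(g_k,d_k)$ of $n$ unlabeled devices drawn uniformly with replacement. Then (7) fails on some instance with convex, twice continuously differentiable losses satisfying Assumptions 1–4.*

Taking $n=2K$ covers FOLB and every clipped or renormalized version of it.

## V. Handling Computation and Communication Heterogeneity

Devices with less time or computing power return less accurate solutions. As in [1], we model this by letting device $k$ satisfy Assumption 4 with its own $\gamma_k\in[0,1]$.

**Theorem 3.** *In this setting, (3) holds with $\gamma$ replaced by $\bar\gamma=\sum_{k\in S_t}|\alpha_k|\gamma_k$. In particular, for $\alpha_k=1/K$,*

$$
f(w^{t+1})\le f(w^t)-\frac1{K\mu}\sum_{k\in S_t}\big(a_k-\psi\gamma_k\|g\|^2\big)+C(0)\|g\|^2, \tag{10}
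$$

*where $\psi=B\big(1+\frac L{\mu'}+\frac{3\mu LB}{2\mu'^2}\big)$.*

In expectation, (10) has the form of [1, Theorem 3], which uses the coefficient $\psi=B\big(\frac L{\mu\mu'}+\frac1\mu+\frac{3LB}{2K\mu'^2}\big)$. That value is too small in general. If every $F_k(x)=x$, so that $L=\sigma=0$ and $B=1$, the admissible step $d_k=-(1-\gamma)/\mu$ with $\gamma>0$ forces $\psi\ge1$. The value in [1] is then $1/\mu$. The correction does not affect their algorithm, which tunes $\psi$ as a hyper-parameter.

## VI. Conclusion

We have derived the loss bound of [1] from the local stopping condition in a few lines, with its original constant and for all weights of total absolute value at most one. The original FOLB weights violate that condition, and their claimed guarantee is false. Normalized weights achieve it up to a sampling error. Determining the smallest such error, as a function of $B$ and $K$, is a natural next question.

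## Appendix

### A. Proof of Proposition 1

For $0<\varepsilon<1$, let $F_1(x)=\varepsilon x^2/2$ and $F_2(x)=(2-\varepsilon)x^2/2$, so that $f(x)=x^2/2$. Assumptions 1–3 hold with the stated constants. At $w^t=1$, we have $g_1=\varepsilon$ and $g_2=2-\varepsilon$, so the denominator of (8) never vanishes. The exact local steps are $d_k=-g_k/(\mu+g_k)$. Since $M\ge0$ and $C(0)=8/\mu^2$, the right side of (7) is at most $\frac12+8/\mu^2$.

With probability $4^{-K}$, the multiset $S_1$ contains only device 2 and $S_2$ contains only device 1. The weights then sum to $(2-\varepsilon)^2/\varepsilon^2$. As $f\ge0$,

$$
\mathbb E[f(w^{t+1})]\ge\frac{4^{-K}}2\left(1-\frac{(2-\varepsilon)^3}{\varepsilon^2(\mu+2-\varepsilon)}\right)^2 ,
$$

which tends to infinity as $\varepsilon\to0$. ∎

### B. Proof of Theorem 2

Write $q=\|g\|^2$, $s=\sqrt{(B^2-1)/K}$ and $\Gamma=\sum_{k\in S_1}\alpha_ka_k$. Here $B\ge1$, because $g\neq 0$ is the mean of the $g_k$. By Theorem 1, it suffices to show that $\mathbb E\Gamma\ge M-3B^2sq$. Let

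$$
m=\frac1N\sum_{k=1}^N|a_k|,\qquad v=\frac1K\sum_{k\in S_1}|\hat a_k|,\qquad \delta=B\|g\|\,\|\hat g-g\| .
$$

The $a_k$ have mean $q$, so $m\ge q$. Assumption 2 gives $|a_k|\le Bq$, $|\Gamma|\le Bq$ and $|\hat a_k-a_k|\le\delta$.

*Bounding the sampling errors:* The variance of a mean of $K$ independent draws gives

$$
\mathbb E\|\hat g-g\|^2\le s^2q,\qquad
\mathbb E\Big(\frac1K\sum_{k\in S_1}|a_k|-m\Big)^2\le\frac{B^2q^2-m^2}K\le s^2q^2 .
$$

Hence $\mathbb E\delta\le Bsq$ and $\mathbb E|v-m|\le(B+1)sq$.

*Bounding $\Gamma$:* By (9), $v\Gamma=\frac1K\sum_{k\in S_1}\hat a_ka_k$, and this also holds when $v=0$. Therefore

$$
m\Gamma=v\Gamma+(m-v)\Gamma\ge\frac1K\sum_{k\in S_1}a_k^2-Bq\,\delta-Bq\,|v-m| .
$$

The first term on the right has expectation $mM$, so $m\,\mathbb E\Gamma\ge mM-B(2B+1)sq^2$. Dividing by $m\ge q$ and using $2B+1\le3B$ finishes the proof. ∎

### C. Proof of Proposition 2

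*The two instances:* Let $\phi$ vanish on $(-\infty,1]$ and have $\phi''(x)=\min\{(x-1)_+,1\}$. Then $\phi'\ge0$ and $\phi(x)\ge\frac12(x-2)_+^2$. Take $N=2B$, $L=1$, $\sigma=\gamma=0$, $\mu=B$ and $w^t=0$. For $\theta=\pm1$, give $B+\theta$ devices the slope $c_k=B$ and the others the slope $c_k=-B$. Set

$$
F_k(x)=c_kx+\phi(\theta x),\qquad\text{so that}\qquad f_\theta(x)=\theta x+\phi(\theta x).
$$

Assumptions 1 and 3 hold since $0\le\phi''\le1$. Assumption 2 holds since $|F_k'(x)|\le B+\phi'(\theta x)\le B|f_\theta'(x)|$. The exact local step is $d_k=-c_k/B$. In both instances $\|g\|=1$, $M=B$ and $C(0)=\frac1B+\frac12$, so the right side of (7) equals $-\frac12+\frac1B\le-\frac25$.

*What the server observes:* The pairs $(g_k,d_k)=(c_k,-c_k/B)$ reveal only the signs $z\in\{\pm1\}^n$ of the sampled slopes. These have probability $p_\theta(z)=\prod_{i=1}^n\frac{1+\theta z_i/B}{2}$. Put $\Delta=|p_+-p_-|$. Expanding the square and using the product form gives, for either $\theta$,

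$$
\chi:=\sum_z\frac{\Delta^2}{p_\theta}=\sum_z\frac{p_{-\theta}^2}{p_\theta}-1=\Big(1+\frac4{B^2-1}\Big)^n-1\le e^{4/99}-1<0.21^2 .
$$

By the Cauchy–Schwarz inequality, $\sum_z\Delta\le\sqrt\chi$.

*Bounding the loss:* Let $x=x(z)$ be the server's output, let $\tau$ be its sign (either sign if $x=0$), and let $u=(|x|-2)_+$. Then

$$
p_+f_+(x)+p_-f_-(x)\ge-\Delta(2+u)+\frac{p_\tau}2u^2\ge-2\Delta-\frac{\Delta^2}{2p_\tau}.
$$

Sum over $z$ and use $1/p_\tau\le1/p_++1/p_-$. The two expected losses add up to at least $-2\sqrt\chi-\chi>-\frac12$. One of them therefore exceeds $-\frac14$, which violates (7). ∎

### D. Proof of Theorem 3

The proof of Theorem 1 gives (5) for device $k$ with $\gamma_k$ in place of $\gamma$, including inside $R$. Both bounds in (5) are affine in $\gamma_k$ with nonnegative coefficients. So $d$ and $\bar g$ satisfy (5) with $\bar\gamma$, and the last step of that proof is unchanged. Finally, $\bar\gamma\in[0,1]$ implies $(1+\bar\gamma)^2\le1+3\bar\gamma$. Hence $C(\bar\gamma)\le C(0)+\psi\bar\gamma/\mu$, which gives (10). ∎
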